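# The worst connected set of classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a set of classifiers connected if its splitting and connectivity graph is connected. We ask which connected set of a given size overfits most. For at most $L+1$ classifiers on $L$ objects the answer is exact: on average over target functions, the chain maximizes the probability of a large uniform deviation, for every threshold $\varepsilon$ and every training sample size. We then turn to a fixed target and a set $A$ of any size. For equal training and test sizes and moderate deviations, the factor $|A|$ in the Vapnik-Chervonenkis bound can be replaced by $(2+o(1))(1+\varepsilon^2|A|)$, whereas the spanning tree argument gives order $\varepsilon|A|$. The coefficient $2\varepsilon^2$ is attained, even by empirical risk minimization. If every classifier has at least $h$ connections, the sharp coefficient acquires a further factor asymptotic to $h2^{-h}$.

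## 1 Introduction

The union bound of Vapnik and Chervonenkis (1971) charges the full price for each classifier, however similar the classifiers are. Its combinatorial form is $|A|F_\varepsilon$, where $F_\varepsilon$ is the largest probability that the test and training error rates of one classifier differ by at least $\varepsilon$ in the unfavorable direction. Vorontsov et al. (2011) describe similarity by the splitting and connectivity graph (SC-graph), whose edges join classifiers that differ on one object. Their uniform connectivity (UC) bound discounts each classifier according to its degree. Their simplest model set is the monotonic chain, and they remark that connectedness of the graph, taken alone, had not produced a tight bound.

This suggests an extremal question. *Which connected set of a given size is the worst, and how much is connectedness worth?*

The closest earlier result is due to Sill (1998). He charges a classifier only for those samples on which it is overfitted and a neighbor is not, as in the spanning tree inequality of Hunter (1976). With $\ell$ training objects this gains a factor of order $\sqrt\ell$ over the exponential form of the VC-bound, which corresponds to order $\varepsilon|A|F_\varepsilon$ in our notation. The UC-bound gains only a constant factor for sets of bounded degree with error rates near $1/2$. Later work gives bounds based on covers of the set (Frey and Tolstikhin, 2014) and exact computations for threshold classifiers (Ishkina, 2018).

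We show that the chain is exactly the worst connected set once the target function is averaged out. From this we deduce that, for equal training and test sizes, the worst case over connected sets and targets is asymptotically $2\varepsilon^2|A|F_\varepsilon$. We also determine how this gain combines with the number of connections.

The first result is a discrete analogue of the inequality of Naiman (1986), which bounds the volume of a tube around a spherical curve by the formula of Hotelling (1939). Paths are also extremal for a different functional, the range of a graph-indexed random walk (Berger et al., 2019, Zhu, 2026). The order $\varepsilon^2$ is the one suggested by the extreme value theory of locally Brownian processes (Pickands, 1969) and by chaining (Talagrand, 1994). These methods do not identify the extremal set or the sharp constant over all connected sets.

Section 2 fixes the notation. In section 3 we prove the extremal property of the chain, and in section 4 we turn it into an explicit bound for sets of any size. Section 5 treats a fixed target and the number of connections. Section 6 shows that the bounds of section 5 are attained by non-split chains and chains of cubes.

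## 2 Definitions and notation

We use the permutational framework of Vorontsov et al. (2011). Let $\mathbb X=\{x_1,\dots,x_L\}$. A classifier is identified with its error vector $a\in\{0,1\}^L$, so a set of classifiers is a nonempty set $A\subseteq\{0,1\}^L$. Write $n(a,X)$ for the number of errors of $a$ on $X\subseteq\mathbb X$, and $n(a)=n(a,\mathbb X)$.

The training sample $X$ is a uniformly random subset of size $\ell$. The test sample $\bar X$ is its complement, of size $k=L-\ell$. The *discrepancy* is $\delta(a,X)=\frac1k n(a,\bar X)-\frac1\ell n(a,X)$. For a learning algorithm $\mu$ with values in $A$ put

$$Q_\varepsilon(\mu)=\mathsf P\bigl[\delta(\mu X,X)\geqslant\varepsilon\bigr],\qquad \widetilde Q_\varepsilon(A)=\mathsf P\Bigl[\max_{a\in A}\delta(a,X)\geqslant\varepsilon\Bigr].$$

These are the *probability of overfitting* and the *probability of a large uniform deviation*. An algorithm is an *empirical risk minimizer* (ERM) if $\mu X$ always minimizes $n(a,X)$ over $A$. Let $F_\varepsilon$ be the maximum of $\widetilde Q_\varepsilon(\{a\})$ over all $a\in\{0,1\}^L$. The VC-bound is

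$$Q_\varepsilon(\mu)\leqslant\widetilde Q_\varepsilon(A)\leqslant|A|F_\varepsilon. \tag{1}$$

**Connected sets.** Let $\rho$ be the Hamming distance. The SC-graph joins $a,a'\in A$ when $\rho(a,a')=1$; we ignore the directions of its edges. The *label* of an edge is the coordinate in which its ends differ. The set $A$ is *connected* if this graph is connected. The *monotonic chain* of length $D\leqslant L$ is

$$C_D=\{c_0,\dots,c_D\},\qquad c_t=(\underbrace{1,\dots,1}_{t},0,\dots,0).$$

**Averaging over targets.** In a two-class problem, changing the target on the objects marked by $z\in\{0,1\}^L$ replaces $A$ by $A\oplus z$, where $\oplus$ is addition modulo 2. This changes the splitting of $A$ into error layers but preserves its graph. The effect of the graph is therefore isolated by

$$\overline Q_\varepsilon(A)=2^{-L}\sum_z\widetilde Q_\varepsilon(A\oplus z).$$

For example, the sets $C_L\oplus z$ are the one-dimensional threshold classifiers with all possible targets.

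**Tubes.** In sections 4–6 we assume that $\ell=k$ and $0<\varepsilon\leqslant1$. Since $\ell\delta$ is then an integer, we also assume that $\varepsilon\ell$ is an integer, and put $r=\ell(1-\varepsilon)$. Let $U_j(A)$ be the set of binary vectors within distance $j$ of $A$, and let $V_j(A)=2^{-L}|U_j(A)|$.

If $y$ is the indicator vector of $\bar X$, then $\rho(a,y)=\ell-\ell\delta(a,X)$. Hence, for $y$ uniform on $\{0,1\}^L$, with $|y|$ its number of ones,

$$\widetilde Q_\varepsilon(A)=\mathsf P\bigl[y\in U_r(A)\bigm||y|=\ell\bigr],\qquad \overline Q_\varepsilon(A)=V_r(A). \tag{2}$$

Put $b_j=2^{-L}\binom Lj$ and $B_j=b_0+\dots+b_j$, and abbreviate $b=b_r$, $B=B_r$. For a single classifier $\overline Q_\varepsilon=B$, so $B\leqslant F_\varepsilon$. Since $b_{j-1}/b_j\leqslant r/(L-r+1)$ for $1\leqslant j\leqslant r$, summing a geometric series gives

$$B-b\leqslant\frac{r}{L-2r+1}\,b\leqslant\frac{1-\varepsilon}{2\varepsilon}\,b,\qquad 2B-b\leqslant\frac b\varepsilon. \tag{3}$$

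## 3 The extremal property of the chain

In this section $\ell$ and $k$ are arbitrary positive integers.

**Definition 1** *A random vector $\xi\in\mathbb R^L$ is symmetric if its distribution is invariant under all permutations and all sign changes of its coordinates.*

Fix a symmetric vector $\xi$. For a set of coordinates $J$ with complement $\bar J$ put

$$f_J(a)=\sum_{i\in J}\xi_i(-1)^{a_i},\qquad f=f_J+f_{\bar J}.$$

An isometry $g$ of the cube $\{0,1\}^J$ permutes and flips coordinates. Composing $f_J$ with $g$ therefore amounts to a signed permutation of $(\xi_i)_{i\in J}$, and we obtain the following property.

(S) *Conditionally on $(\xi_i)_{i\in\bar J}$, the random functions $f_J$ and $f_J\circ g$ have the same distribution.*

A *placed tree* is a tree $T$ whose vertices are assigned binary vectors so that adjacent vertices receive vectors at distance 1. Different vertices may receive the same vector. We write $f(v)$ for the value of $f$ at the vector of $v$, and $M(T)=\max_v f(v)$. We say that $T'$ *dominates* $T$ if $\mathsf P[M(T')\geqslant\theta]\geqslant\mathsf P[M(T)\geqslant\theta]$ for all $\theta$.

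**Lemma 2** *Let $T$ be a placed tree with $D\leqslant L$ edges in which some label is repeated. Then $T$ is dominated by a placed tree with $D$ edges and one more distinct label.*

**Proof:** Let $i$ be a repeated label. Since $D\leqslant L$, some coordinate $j$ is not a label, so it is constant on $T$. Take an edge $e$ with label $i$, and flip both coordinates $i$ and $j$ at all vertices on one side of $e$. In the resulting placed tree $T'$ the edge $e$ has label $j$, and all other labels are unchanged.

Put $J=\{i,j\}$ and condition on $(\xi_s)_{s\in\bar J}$. The values $f_{\bar J}(v)$ are now fixed and are the same in both trees. For $t=0,1$ let $v_t$ maximize $f_{\bar J}$ among the vertices whose $i$-th coordinate in $T$ equals $t$. Then

$$M(T)=\max_{t=0,1}\bigl(f_{\bar J}(v_t)+f_J(v_t)\bigr). \tag{4}$$

In $T$ the projections of $v_0,v_1$ to the square $\{0,1\}^J$ have opposite parities. Flipping two coordinates preserves parity, so the same is true in $T'$. Two vertices of a square with opposite parities are adjacent, and any ordered pair of adjacent vertices can be mapped to any other by an isometry.

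By (S), the right-hand side of (4) has the same conditional distribution in $T'$ as in $T$. In $T'$ it is at most $M(T')$. ■

The next lemma uses an instance of the generalized tree shift of Csikvári (2010).

**Lemma 3** *Let $T$ be a placed tree with pairwise distinct labels that is not a path. Then $T$ is dominated by a placed tree with the same number of edges, pairwise distinct labels, and one leaf fewer.*

**Proof:** Let $P$ be the path from a leaf $u$ to the nearest vertex $w$ of degree at least 3, and let $J$ be the set of its labels. Let $S$ be a component of $T-w$ that does not contain $u$. Let $R$ be the nonempty set of vertices outside $P\cup S$. All vertices of $P$ agree on $\bar J$. Since the labels are distinct, all vertices of $R\cup S$ agree with $w$ on $J$.

Detach $S$ from $w$, flip the coordinates in $J$ at all its vertices, and attach it to $u$. This gives a placed tree $T'$ with the same labels and one leaf fewer.

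Condition on $(\xi_i)_{i\in\bar J}$. Let $\alpha,\beta,\gamma$ be the maxima of $f_{\bar J}$ over $P,R,S$ respectively. Then

$$\begin{aligned}
M(T)&=\max\bigl\{\alpha+\max\nolimits_P f_J,\ \ \beta+f_J(w),\ \ \gamma+f_J(w)\bigr\},\\
M(T')&=\max\bigl\{\alpha+\max\nolimits_P f_J,\ \ \beta+f_J(w),\ \ \gamma+f_J(u)\bigr\}.
\end{aligned}$$

If $\beta\geqslant\gamma$, the third term of $M(T)$ is redundant, and $M(T')\geqslant M(T)$.

If $\beta<\gamma$, the second term of $M(T)$ is redundant. Some isometry of $\{0,1\}^J$ maps $P$ onto itself and exchanges its ends: in coordinates where $P$ is a monotonic chain, reverse the order of the coordinates and flip all of them. By (S), $M(T)$ has the same conditional distribution as $\max\{\alpha+\max_P f_J,\ \gamma+f_J(u)\}$, which is at most $M(T')$. ■

**Theorem 4 (Chain comparison)** *Let $A$ be connected and $|A|=D+1\leqslant L+1$. For every symmetric vector $\xi$ and every real $\theta$,*

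$$\mathsf P\Bigl[\max_{a\in A}f(a)\geqslant\theta\Bigr]\leqslant\mathsf P\Bigl[\max_{a\in C_D}f(a)\geqslant\theta\Bigr].$$

**Proof:** Start from a spanning tree of the SC-graph. Apply lemma 2 until the labels are distinct, and then lemma 3 until the tree is a path. A path with $D$ distinct labels is the image of $C_D$ under an isometry of the cube. By (S), it has the same distribution of the maximum as $C_D$. ■

**Corollary 5** *For all $\ell,k,\varepsilon$, the chain $C_D$ maximizes each of the following quantities among connected sets of $D+1\leqslant L+1$ classifiers:*

1. *the probability $\overline Q_\varepsilon(A)$;*
2. *the probability of overfitting, averaged over targets, of an ERM that sees the target only on the training sample;*
3. *the volume $V_j(A)$ for every $j$, and the Rademacher complexity.*

**Proof:** Let $z$ be uniform on $\{0,1\}^L$ and independent of $X$.

1) Put $\xi_i=\frac1{2\ell}(-1)^{z_i}$ for $x_i\in X$ and $\xi_i=-\frac1{2k}(-1)^{z_i}$ for $x_i\in\bar X$. This vector is symmetric, and $\delta(a\oplus z,X)=f(a)$.

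2) Put $\xi_i=\frac12(-1)^{z_i}$ for $x_i\in X$ and $\xi_i=0$ otherwise. This vector is symmetric, and the ERM makes $\frac\ell2-\max_A f$ training errors. Its number of test errors is independent of $\xi$ and is binomial with parameters $k$ and $\frac12$, whatever $A$ is.

3) Put $\xi_i=(-1)^{z_i}$, so that $f(a)=L-2\rho(a,z)$.

In each case theorem 4 applies. ■

## 4 Explicit bounds for the average over targets

From now on $\ell=k$. We first compute the tube around a chain. The tools are the ballot theorem and the reflection principle (Feller, 1968), the latter used as by Gnedenko and Korolyuk (1951).

**Lemma 6** *For $0\leqslant D\leqslant L$,*

$$B+\varepsilon Db\leqslant V_r(C_D)\leqslant 2B-b+\varepsilon Db, \tag{5}$$

*with equality on the right for $D=L$.*

**Proof:** A vector $y$ with $|y|=w$ corresponds bijectively to the path $t\mapsto\rho(y,c_t)$, which goes from $w$ to $L-w$ in $L$ steps $\pm1$. If $w<r$ or $w>L-r$, then $y\in U_r(C_L)$. For each of the other $L-2r+1$ values of $w$, reflection shows that exactly $\binom Lr$ paths touch the level $r$. As $L-2r=\varepsilon L$,

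$$V_r(C_L)=2(B-b)+(\varepsilon L+1)b=2B-b+\varepsilon Lb.$$

A vector $y$ lies in $U_r(C_t)\setminus U_r(C_{t-1})$ exactly when $\rho(y,c_t)=r$ and $\rho(y,c_s)>r$ for all $s<t$. Given the first condition, the second says that the first $t$ partial sums of a random arrangement of $L-r$ terms $+1$ and $r$ terms $-1$ are positive. By the ballot theorem, all $L$ partial sums are positive with probability $(L-2r)/L=\varepsilon$. Hence $V_r(C_t)-V_r(C_{t-1})\geqslant\varepsilon b$.

Summing over $1\leqslant t\leqslant D$ gives the left inequality. Summing over $D<t\leqslant L$ gives the right one. ■

To treat larger sets we cut a spanning tree into pieces in the standard way.

**Lemma 7** *For any integer $s\geqslant1$, the edges of a tree with $D\geqslant1$ edges can be partitioned into at most $\lceil D/s\rceil$ subtrees, each with fewer than $2s$ edges.*

**Proof:** If $D<2s$, take the whole tree. Otherwise choose a root, and take a deepest vertex $v$ with at least $s$ edges below it. Each branch below $v$, including its edge to $v$, has at most $s$ edges. Collect such branches until their total first reaches $s$. They form a subtree with between $s$ and $2s-1$ edges. Remove it, keeping $v$, and use induction. ■

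**Theorem 8 (Averaged bound)** *For any connected set $A$ with $|A|=D+1$,*

$$\overline Q_\varepsilon(A)\leqslant\frac b\varepsilon\Bigl(1+\Bigl(\varepsilon^2+\frac1L\Bigr)D\Bigr). \tag{6}$$

*If $D\leqslant L$, the term $1/L$ can be omitted.*

**Proof:** For $D\leqslant L$ combine (2), corollary 5, (5), and (3).

For $D>L$ apply lemma 7 with $s=\ell$ to a spanning tree. We get $p\leqslant1+D/\ell$ subtrees with $D_i<L$ edges, where $\sum_iD_i=D$. Order them so that each after the first shares a vertex with an earlier one. The tube of the first has volume at most $2B-b+\varepsilon D_1b$. The tube of each later subtree contains a ball of volume $B$ that is already covered, so it adds at most $B-b+\varepsilon D_ib$. Therefore

$$V_r(A)\leqslant B+p(B-b)+\varepsilon Db\leqslant 2B-b+\frac D\ell(B-b)+\varepsilon Db,$$

and (6) follows from (3). ■

For comparison, the union bound charges $B$ for each additional classifier. The spanning tree argument charges $\frac{1+\varepsilon}2b$, the volume of the difference of two adjacent balls. For $\ell=k=1000$ and $\varepsilon=0.1$ these charges are about $5.3b$ and $0.55b$, while (6) charges $0.105b$. Each step of a chain really costs at least $0.1b$.

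## 5 Connectedness bounds for a fixed target

We now show that the worst target obeys asymptotically the same bound. We work in the moderate deviation regime

$$\ell=k,\qquad\varepsilon\to0,\qquad\varepsilon^2\ell\to\infty. \tag{7}$$

Asymptotic statements refer to arbitrary sequences of parameters and sets satisfying their hypotheses. In particular, the $o(1)$ terms are uniform over the sets.

**Preliminary estimates.** A hypergeometric random variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If $S$ is such a sum and has variance $v$, then for $x>0$

$$\mathsf P[S-\mathsf ES\geqslant x]\leqslant\exp\Bigl(-\frac{x^2}{2v+2x/3}\Bigr), \tag{8}$$

$$\max_j\mathsf P[S=j]\leqslant\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos t)}\,dt=\frac{1+o(1)}{\sqrt{2\pi v}}\quad\text{as }v\to\infty. \tag{9}$$

Here (8) is Bernstein's inequality. Inequality (9) follows from Fourier inversion and the estimate $|1-p+pe^{it}|\leqslant e^{-p(1-p)(1-\cos t)}$.

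**Lemma 9** *Under (7), $b_{r+w}\sim b$ for integers $w$ with $\varepsilon w\to0$. Moreover,*

$$B\sim\frac b{2\varepsilon},\qquad B=\exp\bigl(-(1+o(1))\varepsilon^2\ell\bigr).$$

**Proof:** We have $1/\varepsilon=o(\sqrt\ell)$ and $\sqrt\ell=o(\varepsilon\ell)$. Uniformly for $|j-r|\leqslant\sqrt\ell$,

$$b_{j-1}/b_j=j/(L-j+1)=\exp\bigl(-(2+o(1))\varepsilon\bigr).$$

This proves the first claim. Summing $b_j$ over $r-\sqrt\ell\leqslant j\leqslant r$ gives $B\geqslant(1-o(1))b/(2\varepsilon)$, and (3) gives the matching upper bound. By Stirling's formula, $b\sim(\pi\ell)^{-1/2}\exp(-\varepsilon^2\ell(1+O(\varepsilon^2)))$. The last claim follows because $\ln(\varepsilon\sqrt\ell)=o(\varepsilon^2\ell)$. ■

**Small connected sets.** For a small connected set, no target is appreciably worse than the average one.

**Lemma 10** *Assume (7). If $A$ is connected, $|A|=D+1$, and $D=o(L)$, then*

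$$\widetilde Q_\varepsilon(A)\leqslant(1+o(1))\,V_{r+1}(A).$$

**Proof:** Choose a set $J$ of exactly $D$ coordinates containing all labels of a spanning tree. On the other $L'=L-D$ coordinates all members of $A$ agree. Let $m$ be their common number of errors there. Fix $a\in A$ and a constant $0<\gamma<\frac14$, and let $y$ be uniform on $\{0,1\}^L$.

*Case 1: $|m/L'-\frac12|\leqslant\gamma$.* Let $s$ be the number of coordinates in $\bar J$ where $y$ differs from $a$. The event

$$E=\bigl\{y\in U_r(A),\ |y|\equiv\ell\pmod 2\bigr\}$$

is determined by $s$ and the restriction $y_J$. Given these, $|y|=|y_J|+m+s-2S$, where $S$ counts the disagreements among the $m$ common errors. The variable $S$ is hypergeometric. If $|s/L'-\frac12|\leqslant\gamma$, its variance satisfies

$$\frac{m(L'-m)s(L'-s)}{L'^2(L'-1)}\geqslant\frac{(1-4\gamma^2)^2L'}{16}.$$

For such $s$, inequality (9) and the relation $\mathsf P[|y|=\ell]\sim2/\sqrt{2\pi L}$ give

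$$\mathsf P\bigl[|y|=\ell\bigm|y_J,s\bigr]\leqslant\frac{2+o(1)}{1-4\gamma^2}\,\mathsf P\bigl[|y|=\ell\bigr].$$

By Hoeffding's inequality, the remaining values of $s$ have probability at most $2(L+1)e^{-2\gamma^2L'}$ given $|y|=\ell$. This is $o(B)$ by lemma 9.

Flipping the first coordinate maps $E$ to a disjoint set of equal size, and both sets lie in $U_{r+1}(A)$. Thus $2\mathsf P(E)\leqslant V_{r+1}(A)$, and (2) yields

$$\widetilde Q_\varepsilon(A)\leqslant\frac{1+o(1)}{1-4\gamma^2}\,V_{r+1}(A)+o(B). \tag{10}$$

*Case 2: $|m/L'-\frac12|>\gamma$.* Put $Z=\rho(y,a)-\min_{a'\in A}\rho(y,a')$, which depends only on $y_J$. When $y$ is the indicator of $\bar X$, we have $\max_{a'\in A}\delta(a',X)=\delta(a,X)+Z/\ell$. Therefore

$$\widetilde Q_\varepsilon(A)\leqslant\mathsf P\bigl[\delta(a,X)\geqslant(1-\gamma^2)\varepsilon\bigr]+\mathsf P\bigl[Z\geqslant\gamma^2\varepsilon\ell\bigm||y|=\ell\bigr]. \tag{11}$$

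The variable $\frac\ell2\delta(a,X)=n(a,\bar X)-\frac12n(a)$ is a centered hypergeometric variable with variance

$$\frac{n(a)(L-n(a))}{4(L-1)}\leqslant\bigl(1-4\gamma^2+o(1)\bigr)\frac\ell8.$$

By (8), the first term of (11) is at most $\exp(-(c-o(1))\varepsilon^2\ell)$, where $c=(1-\gamma^2)^2/(1-4\gamma^2)>1$. By lemma 9 it is $o(B)$.

The second term vanishes if $D=0$. Otherwise take $\xi_i=(-1)^{y_i}$, so that $2Z=\max_A f_J-f_J(a)$. Let $W_t$ be a simple symmetric random walk. By theorem 4 in the cube $\{0,1\}^J$, the variable $\max_A f_J$ is stochastically at most

$$\max_{0\leqslant t\leqslant D}(W_D-2W_t)\leqslant3\max_{0\leqslant t\leqslant D}|W_t|.$$

The maximal form of Hoeffding's inequality now gives, for $x>0$,

$$\mathsf P[Z\geqslant2x]\leqslant\mathsf P\bigl[\max\nolimits_A f_J\geqslant3x\bigr]+\mathsf P\bigl[-f_J(a)\geqslant x\bigr]\leqslant3e^{-x^2/(2D)}.$$

Conditioning on $|y|=\ell$ multiplies the probability of an event determined by $y_J$ by at most $2^D\binom{L'}{\lfloor L'/2\rfloor}\big/\binom L\ell=1+o(1)$. So the second term of (11) is at most $(3+o(1))\exp(-\gamma^4\varepsilon^2\ell^2/(8D))$. This is $o(B)$ because $\ell/D\to\infty$.

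Thus (10) holds in both cases. Since $V_{r+1}(A)\geqslant B$ and $\gamma$ is arbitrarily small, the lemma follows. ■

**Theorem 11 (Connectedness bound)** *Under (7), $F_\varepsilon\sim b/(2\varepsilon)$, and every connected set $A$, of any size, satisfies*

$$\widetilde Q_\varepsilon(A)\leqslant(2+o(1))\bigl(1+\varepsilon^2|A|\bigr)F_\varepsilon. \tag{12}$$

**Proof:** Lemma 10 with $D=0$ gives $B\leqslant F_\varepsilon\leqslant(1+o(1))B_{r+1}$. By lemma 9, $B_{r+1}\sim B\sim b/(2\varepsilon)$, which proves the first claim.

Let $|A|=D+1\geqslant2$. Apply lemma 7 to a spanning tree with $s=\lceil\sqrt\ell/\varepsilon\rceil$. Then $s=o(L)$ and $\varepsilon^2s\to\infty$. For a piece $A_i$ with $D_i$ edges, lemma 10, corollary 5, and (5) at radius $r+1$ give

$$\widetilde Q_\varepsilon(A_i)\leqslant(1+o(1))\bigl(2B_{r+1}+\varepsilon D_ib_{r+1}\bigr)=(2+o(1))(1+\varepsilon^2D_i)F_\varepsilon,$$

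uniformly in $i$. There are at most $1+D/s=1+o(\varepsilon^2D)$ pieces, and $\sum_iD_i=D$. Summing over the pieces proves (12). ■

**Corollary 12** *There is an absolute constant $C$ such that $\widetilde Q_\varepsilon(A)\leqslant C(1+\varepsilon^2|A|)F_\varepsilon$ for all $\ell=k$, all $\varepsilon\in\{\frac1\ell,\frac2\ell,\dots,1\}$, and all connected $A$.*

**Proof:** Suppose that the ratio of $\widetilde Q_\varepsilon(A)$ to $(1+\varepsilon^2|A|)F_\varepsilon$ tends to infinity along a sequence. By (1) the ratio is at most $\varepsilon^{-2}$, so $\varepsilon\to0$ and $\ell\to\infty$. It is also at most $1/B$, so $B\to0$, and the central limit theorem gives $\varepsilon^2\ell\to\infty$. Then (7) holds, and we contradict (12). ■

**Counting the connections.** The gain from connectedness multiplies with a gain from the degrees. For an integer $h\geqslant1$ put

$$\kappa_h=\min_{0\leqslant t\leqslant h}\frac{2t+1}{\binom h0+\dots+\binom ht}.$$

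Then $\kappa_1=1$ and $\kappa_h\leqslant(2h+1)2^{-h}$. Taking $t=\lceil h/2+h^{2/3}\rceil$ shows that $\kappa_h\leqslant(1+o(1))h2^{-h}$ as $h\to\infty$. The next lemma is the usual greedy packing argument, applied in the cube.

**Lemma 13** *If $A$ is connected and all degrees in its SC-graph are at least $h$, then there is a connected set $A'\subseteq A$ with $|A'|\leqslant\kappa_h|A|$ and $A\subseteq U_{2h}(A')$.*

**Proof:** Fix $a\in A$. Let $G_j$ be the set of classifiers whose graph distance and Hamming distance from $a$ both equal $j$. A member of $G_j$ has at least $h-j$ neighbors in $G_{j+1}$. A member of $G_{j+1}$ has at most $j+1$ neighbors in $G_j$. By induction, $|G_j|\geqslant\binom hj$.

Let $t$ attain the minimum defining $\kappa_h$, and choose an arbitrary first center. While some vertex is at graph distance more than $2t$ from the set of centers, choose a new center at distance exactly $2t+1$ from this set, and join it to the set by a shortest path. Let $A'$ consist of the centers and these paths. It is connected, and $A\subseteq U_{2t}(A')$.

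If there are $p$ centers, then $|A'|\leqslant(2t+1)p$. The graph balls of radius $t$ around the centers are disjoint, so $p\sum_{j\leqslant t}\binom hj\leqslant|A|$. ■

**Theorem 14** *Assume (7) and $\varepsilon h\to0$. If $A$ is connected and all its degrees are at least $h$, then*

$$\widetilde Q_\varepsilon(A)\leqslant(2+o(1))\bigl(1+\kappa_h\varepsilon^2|A|\bigr)F_\varepsilon. \tag{13}$$

**Proof:** Take $A'$ from lemma 13 and put $\varepsilon'=\varepsilon-2h/\ell$. Since $U_r(A)\subseteq U_{r+2h}(A')$, we have $\widetilde Q_\varepsilon(A)\leqslant\widetilde Q_{\varepsilon'}(A')$. Here $\varepsilon'\sim\varepsilon$. By theorem 11 and lemma 9, $F_{\varepsilon'}\sim b_{r+2h}/(2\varepsilon')\sim F_\varepsilon$. Apply (12) to $A'$ and $\varepsilon'$. ■

In this regime the UC-bound gives a classifier of degree $h$ the weight $(1+o(1))2^{-h}$. The coefficient of $|A|$ in (13) is smaller by a factor $O(h\varepsilon^2)$, which tends to zero. The UC-bound can still be better when most degrees far exceed the minimum, or when most error rates are far from $1/2$.

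## 6 Tightness of the bounds for non-split chains

The lower bounds come from a random chain confined to two adjacent error layers. Non-split chains were studied experimentally by Vorontsov (2009). We analyze ours by a standard last-visit decomposition.

**Lemma 15** *Assume (7). Let $s$ and $\tau\geqslant1$ be integers with $\varepsilon(2s-r)\to0$ and $\varepsilon^2\tau F_\varepsilon\to0$. There are vectors $a_0,\dots,a_\tau$ with $n(a_t)=\ell$ and $\rho(a_t,a_{t+1})=2$ such that*

$$\mathsf P\Bigl[\min_t n(a_t,X)\leqslant s\Bigr]\geqslant(4-o(1))\,\varepsilon^2\tau F_\varepsilon.$$

**Proof:** Choose $a_0$ uniformly among vectors with $\ell$ errors. Obtain $a_{t+1}$ from $a_t$ by exchanging a uniformly chosen one with a uniformly chosen zero.

For fixed $X$, the sequence $Y_t=n(a_t,X)$ is the stationary Bernoulli–Laplace Markov chain. From state $j$ it moves up with probability $(1-j/\ell)^2$, moves down with probability $(j/\ell)^2$, and otherwise stays. Its stationary distribution and conductances are

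$$\pi_j=\binom\ell j^2\Big/\binom L\ell,\qquad g_j=\pi_j\Bigl(1-\frac j\ell\Bigr)^2=\pi_{j+1}\Bigl(\frac{j+1}\ell\Bigr)^2.$$

Let $P$ be the probability that $Y_t\leqslant s$ for some $0\leqslant t\leqslant\tau$. It does not depend on $X$. By averaging, it is enough to prove the required bound for $P$.

Put $m=\lceil\ell/2\rceil$, and let $P_j$ be the same hitting probability given $Y_0=j$. The chain moves by at most one, so $P_j\geqslant P_m$ for all $j\leqslant m$. These states have stationary mass at least $\frac12$, whence $P_m\leqslant2P$.

By the gambler's ruin formula, the stationary probability of being at $s$, moving up, and reaching $m$ before returning to $s$ is

$$\Gamma=\Bigl(\sum_{j=s}^{m-1}g_j^{-1}\Bigr)^{-1}.$$

The events $\{Y_t=s,\ Y_u>s\text{ for }t<u\leqslant\tau\}$, $0\leqslant t\leqslant\tau$, are disjoint. By the strong Markov property each has probability at least $\Gamma(1-P_m)$. Hence $P\geqslant\tau\Gamma(1-2P)$, that is,

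$$P\geqslant\frac{\tau\Gamma}{1+2\tau\Gamma}. \tag{14}$$

It remains to estimate $\Gamma$. Put $K=\ell/2-s\sim\varepsilon\ell/2$. For $1\leqslant i\leqslant\ell/2$ we have $g_{i-1}/g_i=(i/(\ell-i))^2\leqslant e^{-4(1-2i/\ell)}$. Therefore

$$g_s/g_{s+u}\leqslant\exp\bigl(-4u(2K-u-1)/\ell\bigr),\qquad0\leqslant u<K.$$

For $u\leqslant\sqrt\ell$ this is at most $e^{-(4-o(1))\varepsilon u}$, and these terms sum to at most $(1+o(1))/(4\varepsilon)$. For $\sqrt\ell<u<K$ it is eventually at most $e^{-\varepsilon u}$, and these terms sum to $o(1/\varepsilon)$. Thus $\Gamma\geqslant(4-o(1))\varepsilon g_s$.

Stirling's formula gives $\binom\ell s^2\big/\binom L{2s}\sim2/\sqrt{\pi\ell}$ and $\binom L\ell\sim2^L/\sqrt{\pi\ell}$. So $\pi_s\sim2b_{2s}\sim2b$ by lemma 9, and $g_s\sim b/2$. By theorem 11,

$$\Gamma\geqslant(2-o(1))\,\varepsilon b=(4-o(1))\,\varepsilon^2F_\varepsilon.$$

The right-hand side of (14) increases with $\Gamma$, and $\varepsilon^2\tau F_\varepsilon\to0$. This proves the lemma. ■

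Put $\lambda_h=h/(2^h-1)$.

**Theorem 16 (Lower bound)** *Assume (7), $\varepsilon h\to0$, $\lambda_h\varepsilon^2N\to\infty$, and $\lambda_h\varepsilon^2NF_\varepsilon\to0$. There is a connected set of at most $N$ classifiers, with all degrees at least $h$, over which every ERM $\mu$ satisfies*

$$Q_\varepsilon(\mu)\geqslant(2-o(1))\,\lambda_h\varepsilon^2NF_\varepsilon.$$

**Proof:** Put

$$p=\Bigl\lfloor\frac{N-1}{2^h-1}\Bigr\rfloor,\qquad\tau=\Bigl\lfloor\frac{ph}2\Bigr\rfloor,\qquad s=\Bigl\lfloor\frac{r-h-1}2\Bigr\rfloor.$$

Since $\varepsilon^2h\to0$ and $\lambda_h\varepsilon^2N\to\infty$, we have $p\to\infty$ and $\tau\sim\lambda_hN/2$. Take $a_0,\dots,a_\tau$ from lemma 15. Between consecutive vectors insert their coordinatewise minimum. This gives a walk of $2\tau$ unit steps in the error layers $\ell-1$ and $\ell$.

Cut the walk into at most $p$ consecutive blocks of at most $h$ steps. Enclose each block in an $h$-dimensional subcube, and let $A$ be the union of these subcubes. Consecutive subcubes share a vertex, so $A$ is connected and $|A|\leqslant1+p(2^h-1)\leqslant N$. Every $a\in A$ has degree at least $h$ and satisfies $n(a)\geqslant\ell-1-h$.

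If $n(a_t,X)\leqslant s$ for some $t$, then any ERM has $n(\mu X,X)\leqslant s$, and

$$\ell\,\delta(\mu X,X)=n(\mu X)-2n(\mu X,X)\geqslant\ell-1-h-2s\geqslant\ell-r=\varepsilon\ell.$$

Lemma 15 now gives the stated bound. ■

For every $h$ we have $\kappa_h\leqslant3\lambda_h$, so under the hypotheses of theorem 16 the upper and lower bounds differ by a factor of at most $3+o(1)$. They match for $h=1$ and for $h\to\infty$.

**Corollary 17** *Assume (7), $\varepsilon^2N\to\infty$, and $\varepsilon^2NF_\varepsilon\to0$. Over connected sets of at most $N$ classifiers, the largest probability of a large uniform deviation and the largest probability of overfitting of an ERM both equal*

$$(2+o(1))\,\varepsilon^2NF_\varepsilon.$$

*If instead the hypotheses of theorem 16 hold with $h\to\infty$, and all degrees are required to be at least $h$, then both maxima equal $(2+o(1))\,h2^{-h}\varepsilon^2NF_\varepsilon$.*

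**Proof:** Combine theorem 16 with theorems 11 and 14. ■

## 7 Conclusion

The chain, introduced as the simplest model of a connected set, is also the extremal one. On average over targets it has the largest probability of a large uniform deviation among connected sets of its size, for all $\ell$, $k$, and $\varepsilon$.

For a fixed target, equal sample sizes, and moderate deviations, connectedness multiplies the VC-bound of a large set by $2\varepsilon^2$. A large minimum degree $h$ multiplies it further by $h2^{-h}$. Neither factor can be improved, even for ERM. A larger gain must therefore use more information about the set, such as its splitting or its dimension.

Two questions remain open. We have not identified the exact extremal set when $|A|>L+1$, where a chain with distinct labels no longer fits in the cube. We have also not found the sharp fixed-target constant for $\ell\neq k$ or for a fixed $h\geqslant2$.
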